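# Predicted Guilt and the Limits of Deterrence

Claude

*Autonomous unpublished manuscript*

**Abstract**

How much crime can a court deter if its sanctions depend only on predicted guilt? We study the model of Chen and Sigstad (2022), allowing some agents to be law-abiding and letting agents be uncertain about how they will be profiled. Evidence has bounded likelihood ratios and, given the act, is independent of personal characteristics. For every sentencing schedule with continuous incentives, we find the exact crime rate that a worst-case population forces in all equilibria. We then optimize over schedules. Let $R$ be the maximal sanction, times the Jeffreys divergence of the evidence, divided by the maximal gain from crime. One population has crime rate $R/(e^R-1)$ under every schedule, even one adapted to the data. A schedule piecewise linear in the log-odds of guilt meets this bound in some equilibrium of every population, up to a factor depending only on the likelihood ratio bound. Threshold verdicts and expected-value settlements leave worst-case crime of order at least $1/R$.

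## 1 Introduction

Courts and litigants can now estimate the probability of guilt from an entire case file. A file mixes *evidence*, which is affected by the decision to offend, with *fixed characteristics*, which are not. Both help prediction, but only sanctions that respond to evidence deter. In a file of raw text, nobody has marked which is which.

Chen and Sigstad (2022) show that this can undermine the law. A rule that convicts when predicted guilt passes a threshold minimizes errors, yet gives no incentives to groups with very low or very high crime rates. If the predictor is retrained as behavior changes, universal crime is an equilibrium, and it is the only one when characteristics reveal the gain from crime. They leave the general equilibrium unsolved, and their remedies require labeled evidence or labeled characteristics. The size of the problem therefore remains unknown. How much deterrence does prediction deliver without labels, and what is the best way to use it?

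In this paper, we answer these questions for *sentencing schedules*: functions from predicted guilt to a sanction between $0$ and $r$. We keep the ideal predictor of Chen and Sigstad and their assumption that potential evidence is independent of characteristics. We assume that log-likelihood ratios are bounded by $B$. We allow some agents to prefer compliance, and we do not require an agent to know exactly which characteristics her file will show. Our lower bounds use both of these changes.

Our first result is an exact formula for the *unavoidable crime rate* of any schedule with continuous incentives (Theorem 1). This is the crime rate in the best equilibrium of the worst population, among those whose gains exceed a bound $\bar\Pi$ only negligibly. The formula shows that crime is contagious. When gains pass a tipping point, one irrelevant characteristic and an arbitrarily small group of undeterrable offenders can make universal crime the only equilibrium. This can happen even when the same evidence, used alone, would deter everyone else.

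Our main result determines the best possible performance (Theorem 2). Let $J$ be the Jeffreys divergence between the evidence of the guilty and that of the innocent, and let $R=rJ/\bar\Pi$. Then

$$\frac{R}{e^R-1}\;\le\;\inf_{\text{schedules}}\text{unavoidable crime rate}\;\le\;9e^{4B+1}\,\frac{R}{e^R-1}.$$

The bounds do not involve the number of characteristics or how well they predict crime. The lower bound comes from a single population and holds even if the schedule is chosen after seeing the data. The upper bound comes from an explicit schedule that is piecewise linear in the log-odds of guilt. It also holds approximately for long-run crime under retraining, if the court starts with a large archive containing little crime. Threshold verdicts and expected-value settlements do exponentially worse.

We also solve for equilibrium when characteristics predict smoothly distributed gains up to a small exponential error, and some agents always comply while others always offend (Theorem 3). All equilibria then have the same limit, and crime is universal among agents above the same tipping point.

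That Bayesian adjudication can weaken incentives is well understood (Holmström 1979; Schrag and Scotchmer 1994; Sanchirico 2001; Demougin and Fluet 2006). The hump-shaped relation between a group's reputation and its incentives is central to Coate and Loury (1993). Jung et al. (2020) and Penn and Patty (2025) derive optimal classifiers under endogenous behavior for a designer who can condition directly on the signal of conduct. Our court cannot. Miller, Milli, and Hardt (2020) show that designing good incentives generally involves causal inference, and Perdomo et al. (2020) study fixed points of retraining. We measure what retraining achieves without causal knowledge.

Our tools come from game theory. Potentials for large populations go back to Beckmann, McGuire, and Winsten (1956). Potential maximizers are robust to suitable perturbations of information (Kajii and Morris 1997; Ui 2001; Morris and Ui 2026), and can be made the unique outcome in games with strategic complementarities (Frankel, Morris, and Pauzner 2003; Oyama and Takahashi 2020; Morris, Oyama, and Takahashi 2024). Our game has both complements and substitutes, a case in which the usual monotone arguments fail (Karp, Lee, and Mason 2007). We use instead a Hamiltonian argument related to Hofbauer and Sorger (1999) and a shift argument related to Yedla et al. (2014). Selection by a potential is thus an old idea. Our contribution is the crime formula, the matching bounds, and the resulting solution of the deterrence model.

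Section 2 presents the model and the formula. Section 3 optimizes the schedule. Section 4 treats verdicts, settlements, and precise profiles. Section 5 concludes. Proofs are in Appendix A.

## 2 A Model of Sentencing on Predicted Guilt

A *population* consists of a joint distribution of $(\theta,F)$ and a bounded gain from crime $\Pi=\Pi(\theta)$. Here $\theta$ is what an agent knows when she acts, and $F$ is her *profile*, the fixed characteristics in her file. Gains may be negative. All spaces are standard Borel, and the law of $(\theta,F)$ has a density with respect to the product of its marginals. This holds, for instance, whenever $F$ is discrete. In Chen and Sigstad (2022), $\theta$ includes $F$.

The agent chooses whether to offend, $A\in\{0,1\}$. Her file is $X=(F,Z_A)$, where $Z_0$ and $Z_1$ are her potential evidence.

**Assumption 1.** *$(Z_0,Z_1)$ is independent of $(\theta,F)$. The laws $P_0\ne P_1$ of $Z_0$ and $Z_1$ have a likelihood ratio $s=dP_1/dP_0$ with $|\log s|\le B$.*

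We hold $P_0$ and $P_1$ fixed as the population varies. The *Jeffreys divergence* is

$$J=\mathrm E[\log s(Z_1)]-\mathrm E[\log s(Z_0)]>0.$$

A *strategy* $\alpha(\theta)\in[0,1]$ gives the probability of offending. The crime rate is $\mathrm E[\alpha]$, and the crime rate within a profile is $m_\alpha=\mathrm E[\alpha\mid F]$. Machine learning recovers $\mathrm E[A\mid X]$ exactly. By Bayes' rule, this equals $p(m_\alpha,Z_A)$, where

$$p(m,z)=\frac{m\,s(z)}{m\,s(z)+1-m}.$$

**Definition 1.** A *schedule* is a measurable function $\varphi:[0,1]\to[0,r]$ from predicted guilt to a sanction. Its *deterrence curve* is

$$D(m)=\mathrm E\big[\varphi(p(m,Z_1))-\varphi(p(m,Z_0))\big].$$

The schedule is *regular* if $D$ is continuous.

We always have $|D|\le r$ and $D(0)=D(1)=0$. Continuous schedules are regular. The *threshold rule* of Chen and Sigstad, $\varphi(p)=l\cdot\mathbf 1[p>k]$ with $0<k<1$ and $0<l\le r$, is regular if $s(Z_0)$ has no atoms.

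### 2.1 Equilibrium

When the predictor is trained on data generated by $\alpha$, the net gain from offending is

$$u_\alpha=\Pi-\mathrm E[D(m_\alpha)\mid\theta].$$

**Definition 2.** A strategy $\alpha$ is an *equilibrium* if, almost surely, $\alpha=1$ where $u_\alpha>0$ and $\alpha=0$ where $u_\alpha<0$.

Indifferent agents may randomize. An agent who is unsure of her profile cares about crime rates in several profiles, so equilibrium cannot be found one profile at a time. The game does, however, have a potential. Define

$$\Psi(m)=\int_0^mD(x)\,dx,\qquad W(\alpha)=\mathrm E[\Pi\alpha]-\mathrm E[\Psi(m_\alpha)].$$

**Proposition 1.** *For a regular schedule, $W$ has a maximizer, and every maximizer is an equilibrium.*

### 2.2 Unavoidable Crime

If all gains are positive, universal crime is an equilibrium of every schedule. The worst equilibrium therefore does not distinguish between schedules, and we ask instead how much crime a population can force in *all* equilibria. Fix a bound $\bar\Pi>0$ on gains. We let it be violated by a vanishing amount, which permits a vanishing share of undeterrable offenders.

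**Definition 3.** The *unavoidable crime rate* of a regular schedule is

$$C(\varphi)=\lim_{\varepsilon\downarrow0}\ \sup_{\text{populations: }\mathrm E[(\Pi-\bar\Pi)_+]\le\varepsilon}\ \ \inf_{\text{equilibria }\alpha}\mathrm E[\alpha].$$

The supremum covers every way of profiling agents and everything they might know about it. It reduces to a linear program over distributions on the unit interval.

**Theorem 1.** *Let $\varphi$ be regular and let $V(m)=\bar\Pi m-\Psi(m)$. Then*

$$C(\varphi)=\max\Big\{\mathrm E[M]\;:\;\mathrm E[V(M)]\ge\mathrm E[V(tM)]\text{ for all }t\in[0,1]\Big\},\tag{1}$$

*where $M$ ranges over random variables in $[0,1]$. In particular, $C(\varphi)=1$ if and only if $\bar\Pi$ is at least the tipping point*

$$\Pi^*=\sup_{0\le t<1}\frac1{1-t}\int_t^1D(m)\,dm.$$

The variable $M$ is the crime rate within a random profile. The constraints say that scaling crime down proportionally does not raise the potential when offenders gain $\bar\Pi$. They are necessary at a maximizer of $W$. The substance of the theorem is that the crime rate of any $M$ satisfying them can be forced.

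The mechanism is contagion. Add an irrelevant characteristic that agents know only approximately, and place a few undeterrable offenders at one end of its range. Agents who resemble them expect to be punished largely regardless of the evidence, so they offend. This changes the predictions for the next group, and so on. Agents at the edge of the affected region face a range of crime rates. Whether contagion stops thus depends on an *average* of $D$ rather than its peak.

The difference can be large. Let guilty and innocent evidence have densities $(1\pm\eta z)/2$ on $[-1,1]$, with $0<\eta<1$. Under the threshold rule with $k=1/2$,

$$D(m)=\frac{l\eta}{2}\Big(1-\frac{(1-2m)^2}{\eta^2}\Big)_+,\qquad \Pi^*\le2\Psi(1)=\frac{2l\eta^2}{3}.$$

Take $\eta=0.15$. Identical agents without characteristics have an equilibrium with crime below one half whenever their gain is below $0.075\,l$. Contagion can make all of them offend once the gain exceeds $0.015\,l$.

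## 3 Adapting the Schedule

Can a better schedule restore deterrence? In this section, we first find the best schedule up to a constant factor. We then consider retraining, unequal evidence, and other label-free methods.

### 3.1 Log-odds Sentencing

Write $\operatorname{logit}p=\log(p/(1-p))$ and define

$$R=\frac{rJ}{\bar\Pi},\qquad K=9e^{4B+1}.$$

**Definition 4.** Suppose $R\ge\log K$, and let $L=R-\log K$ and $\kappa=r/(R-1)$. The *log-odds schedule* is the continuous function of $y=\operatorname{logit}p$ that

- equals $0$ for $y\le-L-B$,
- has slope $\kappa$ on $[-L-B,\,-B]$,
- has slope $2\kappa$ on $[-B,\,B+\log3]$, and
- equals $r$ for $y\ge B+\log3$.

The pieces fit because $L+2(2B+\log3)=R-1$.

**Theorem 2.** *(a) There is a population with $\Pi\le\bar\Pi$ whose equilibrium crime rate is $R/(e^R-1)$ under every schedule. The schedule need not be regular or monotone, and may depend arbitrarily on the data.*

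*(b) If $R\ge\log K$, then under the log-odds schedule every population with $\Pi\le\bar\Pi$ has an equilibrium with crime rate at most $KRe^{-R}$. Every maximizer of $W$ is such an equilibrium.*

*(c) For all $R>0$,*

$$\frac R{e^R-1}\le\inf_{\varphi\text{ regular}}C(\varphi)\le K\,\frac R{e^R-1}.$$

The intuition comes from the identity

$$\operatorname{logit}p(m,z)=\operatorname{logit}m+\log s(z).$$

Under a sanction linear in log-odds, the profile shifts the sanction by the same amount whether or not the agent offends. It drops out of her incentives, although the court has never identified it. Linear contracts are insensitive to additive shocks for a similar reason (Holmström and Milgrom 1987).

Offending raises log-odds by $J$ on average, so deterrence requires a slope of about $\bar\Pi/J$. With sanctions capped at $r$, this slope can be maintained over about $R$ units of log-odds. That covers crime rates down to about $e^{-R}$. The steeper segment compensates for the loss of incentives in profiles where nearly everyone offends, and so stops contagion. For the lower bound, we spread the profiles of potential offenders over so wide a range that no schedule is steep enough on average.

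The theorem also measures the value of labels. Let $\Delta$ be the total variation distance between $P_0$ and $P_1$. A court that can isolate evidence imposes $r$ when $s(z)>1$ and sustains full compliance at $r=\bar\Pi/\Delta$. But $J=\mathrm E[(s(Z_0)-1)\log s(Z_0)]\le2B\Delta$, so at this cap $R\le 2B$. In the population of part (a), every schedule then leaves a crime rate of at least $1-R/2\ge1-B$. With weak evidence, labels make the difference between no crime and almost universal crime. In the example of Section 2.2, $\Delta=\eta/2$ and $J\sim4\eta^2/3$ as $\eta\to0$. The cap needed to keep crime below one half is of order $1/\eta$ with labels and $1/\eta^2$ with predicted guilt.

### 3.2 Retraining

Chen and Sigstad point out that retraining can drive society away from a low-crime equilibrium. Suppose, however, that the court keeps all past cases. It starts with an archive of $n\ge1$ periods with crime rate $c_0$, in which no agent with a negative gain offended. In each period, it trains the predictor on the pooled data, agents best respond to the resulting rule, and their cases join the pool.

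**Proposition 2.** *Suppose $\Pi\le\bar\Pi$ and $R\ge\log K$. Under the log-odds schedule, the upper limit of the time-averaged crime rate is at most*

$$KRe^{-R}+K'\,(c_0+1/n),$$

*where $K'$ depends only on $r$, $\bar\Pi$, $J$, and $B$. In the population of Theorem 2(a), crime is $R/(e^R-1)$ in every period under any sequence of schedules.*

This process is a form of fictitious play, and the proof uses the potential as in Monderer and Shapley (1996).

### 3.3 Unequal Evidence and Other Methods

Chen and Sigstad close by asking what to do when some people are more likely to produce a piece of evidence even conditional on guilt. If these differences operate through the profile, the same schedule works.

**Proposition 3.** *Replace Assumption 1 by the following: $(Z_0,Z_1)$ is independent of $\theta$ given $F$, and within each profile the evidence has log-likelihood ratio bounded by $B$ in absolute value and Jeffreys divergence at least $J$. Then Theorem 2(b) and the upper bound in Proposition 2 still hold.*

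One might hope to escape the lower bound by using more of the file than predicted guilt. Consider any *method* that assigns a sanction rule on files to each distribution of $(X,A)$. Call it *label-free* if recoding the files, both in training and in court, almost surely leaves sanctions unchanged. A recoding is any measurable map that is invertible outside a null set. Such a method makes no use of what the entries mean.

**Proposition 4.** *Suppose $F$ contains a uniformly distributed component independent of everything else. Then the sanction of a label-free method is almost surely a function of predicted guilt, where the function may depend on the data.*

Adding such a component does not affect Theorem 2(a). The lower bound therefore covers all label-free methods. It does not cover methods that exploit the format of files or contrast data from different enforcement regimes.

## 4 Verdicts, Settlements, and Precise Profiles

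### 4.1 Verdicts and Settlements

Chen and Sigstad study two uses of predictions. One is the threshold rule. The other is settlement at the expected value of trial, which up to a constant is the *proportional rule* $\varphi(p)=lp$ with $l\le r$.

**Proposition 5.** *Every regular threshold rule and every proportional rule has*

$$C(\varphi)\ge\min\{1,\;e^{-2B}/R\}.$$

To bring unavoidable crime down to a small level $c$, these rules need a cap of at least $e^{-2B}\bar\Pi/(Jc)$, however the standard of proof is set. By Theorem 2, the smallest cap that suffices for some schedule is asymptotic to $(\bar\Pi/J)\log(1/c)$.

### 4.2 Precise Profiles

The tipping point also appears in populations that are not chosen adversarially. Suppose the profile predicts an agent's rank in the distribution of gains with a small error.

**Assumption 2.** *$F$ is uniform on $[0,1]$ and $\theta=F-\sigma\xi$, where $\xi$ is an independent standard exponential variable. The gain is $Q(\theta)$, where $Q$ is twice continuously differentiable on $[0,1]$ with $Q'>0$, and $Q(\theta)=Q(0)$ for $\theta<0$. Moreover, $Q(0)<\min D$ and $Q(1)>\max D$.*

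The last condition says that some agents always comply and some always offend. Both groups may be arbitrarily small. Let $a(b)$ be the largest maximizer of $bx-\Psi(x)$ over $x\in[0,1]$.

**Theorem 3.** *Let the schedule be regular and let Assumption 2 hold. There is a constant $K''$, depending only on $Q$ and $D$, such that for every $\sigma\in(0,1]$, every equilibrium, and all $0\le\theta_1\le\theta_2\le1$,*

$$\Big|\Pr[A=1,\ \theta_1\le\theta\le\theta_2]-\int_{\theta_1}^{\theta_2}a(Q(\theta))\,d\theta\Big|\le K''\sigma.$$

As profiles become precise, agents with gain $b$ thus offend at rate $a(b)$ in every equilibrium. No restriction on the shape of $D$ is needed. By the definition of $\Pi^*$, we have $a(b)=1$ if and only if $b\ge\Pi^*$.

For the threshold rule and $0<b<\Pi^*$, the maximizer is interior and solves $D(a(b))=b$. It lies below $k$. Otherwise, since $D$ is nonincreasing on $[k,1]$, the point $1$ would be a maximizer too. Crime therefore jumps at the tipping point from at most $k$ to one. The collapse in Proposition 5 of Chen and Sigstad, where gains are positive and exactly revealed, survives this perturbation precisely for agents whose gains reach $\Pi^*$.

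## 5 Conclusions

With bounded evidence and agents who may be unsure of their profiles, sentencing on predicted guilt leaves a positive crime rate in the worst case. Under the best schedule, that rate is of order $R/(e^R-1)$, however rich the profiles are. Reaching it requires graded sanctions, and neither threshold verdicts nor expected-value settlements come close.

Our objective has been crime alone. The log-odds schedule imposes sanctions on many people who are probably innocent, and a welfare analysis would have to count that cost. Our upper bounds concern the best equilibrium or retraining from a low-crime archive, and do not rule out bad equilibria. We have also retained unlimited training data and correctly recorded guilt. The lower bound shows what remains unattainable even in these favorable conditions.

## References

Beckmann, Martin, C. B. McGuire, and Christopher Winsten (1956). *Studies in the Economics of Transportation*. Yale University Press.

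Chen, Daniel L. and Henrik Sigstad (2022). "Machine Learning and Deterrence". Working paper, July 15.

Coate, Stephen and Glenn Loury (1993). "Will Affirmative-Action Policies Eliminate Negative Stereotypes?" In: *American Economic Review* 83.

Demougin, Dominique and Claude Fluet (2006). "Preponderance of Evidence". In: *European Economic Review* 50.

Frankel, David, Stephen Morris, and Ady Pauzner (2003). "Equilibrium Selection in Global Games with Strategic Complementarities". In: *Journal of Economic Theory* 108.

Hofbauer, Josef and Gerhard Sorger (1999). "Perfect Foresight and Equilibrium Selection in Symmetric Potential Games". In: *Journal of Economic Theory* 85.

Holmström, Bengt (1979). "Moral Hazard and Observability". In: *Bell Journal of Economics* 10.

Holmström, Bengt and Paul Milgrom (1987). "Aggregation and Linearity in the Provision of Intertemporal Incentives". In: *Econometrica* 55.

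Jung, Christopher et al. (2020). "Fair Prediction with Endogenous Behavior". arXiv:2002.07147.

Kajii, Atsushi and Stephen Morris (1997). "The Robustness of Equilibria to Incomplete Information". In: *Econometrica* 65.

Karp, Larry, In Ho Lee, and Robin Mason (2007). "A Global Game with Strategic Substitutes and Complements". In: *Games and Economic Behavior* 60.

Miller, John, Smitha Milli, and Moritz Hardt (2020). "Strategic Classification is Causal Modeling in Disguise". In: *International Conference on Machine Learning*.

Monderer, Dov and Lloyd Shapley (1996). "Fictitious Play Property for Games with Identical Interests". In: *Journal of Economic Theory* 68.

Morris, Stephen, Daisuke Oyama, and Satoru Takahashi (2024). "Implementation via Information Design in Binary-Action Supermodular Games". In: *Econometrica* 92.

Morris, Stephen and Takashi Ui (2026). "Incomplete Information Robustness". arXiv:2502.19075.

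Oyama, Daisuke and Satoru Takahashi (2020). "Generalized Belief Operator and Robustness in Binary-Action Supermodular Games". In: *Econometrica* 88.

Penn, Elizabeth Maggie and John W. Patty (2025). "Classification in Equilibrium: Structure of Optimal Decision Rules". arXiv:2511.08347.

Perdomo, Juan et al. (2020). "Performative Prediction". In: *International Conference on Machine Learning*.

Sanchirico, Chris William (2001). "Character Evidence and the Object of Trial". In: *Columbia Law Review* 101.

Schrag, Joel and Suzanne Scotchmer (1994). "Crime and Prejudice: The Use of Character Evidence in Criminal Trials". In: *Journal of Law, Economics, and Organization* 10.

Ui, Takashi (2001). "Robust Equilibria of Potential Games". In: *Econometrica* 69.

Yedla, Arvind et al. (2014). "A Simple Proof of Maxwell Saturation for Coupled Scalar Recursions". In: *IEEE Transactions on Information Theory* 60.

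## A Proofs

*Proof.* (Proposition 1). Let $q(\theta,f)$ be the density of $(\theta,F)$ with respect to the product of its marginals. Then $m_\alpha(f)=\mathrm E[\alpha(\theta)q(\theta,f)]$, and $q(\cdot,f)$ is integrable for almost every $f$. A maximizing sequence of strategies has a subsequence converging weak-* in $L^\infty$ to a strategy $\alpha$. Along it, the profile crime rates converge almost surely to $m_\alpha$. By dominated convergence, $\alpha$ maximizes $W$.

For any strategies $\alpha$ and $\beta$, iterated expectations give $\mathrm E[D(m_\alpha)(m_\beta-m_\alpha)]=\mathrm E[D(m_\alpha)(\beta-\alpha)]$. Let $\omega$ be the modulus of continuity of $D$. If $|m_\beta-m_\alpha|\le\delta$, it follows that

$$\big|W(\beta)-W(\alpha)-\mathrm E[u_\alpha(\beta-\alpha)]\big|\le\delta\,\omega(\delta).\tag{2}$$

By Definition 2, $\alpha$ is an equilibrium if and only if

$$\mathrm E[u_\alpha(\beta-\alpha)]\le0\quad\text{for all strategies }\beta.\tag{3}$$

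If $\alpha$ maximizes $W$, apply (2) to $\alpha+\delta(\beta-\alpha)$, divide by $\delta$, and let $\delta\downarrow0$. This gives (3). □

*Proof.* (Theorem 1). The feasible laws in (1) form a weakly compact set containing the law of $M=0$. The maximum is therefore attained. Call it $\Gamma$.

*Upper bound.* Take a population with $\mathrm E[(\Pi-\bar\Pi)_+]\le\varepsilon$ and a maximizer $\alpha$ of $W$. Write $m=m_\alpha$. For $t\in[0,1]$, the inequality $W(\alpha)\ge W(t\alpha)$ reads

$$(1-t)\,\mathrm E[\Pi\alpha]\ge\mathrm E[\Psi(m)-\Psi(tm)].$$

Since $\mathrm E[\Pi\alpha]\le\bar\Pi\,\mathrm E[m]+\varepsilon$, we get $\mathrm E[V(m)-V(tm)]\ge-\varepsilon$. Along any sequence of populations with $\varepsilon\to0$, every weak limit of the laws of $m$ is thus feasible in (1). Each $\alpha$ is an equilibrium with crime rate $\mathrm E[m]$, so $C(\varphi)\le\Gamma$.

*Lower bound.* Let $M$ attain $\Gamma$. We may assume $\Gamma>0$. Fix $\sigma>0$. Let $I\in\{0,1\}$ satisfy $\Pr[I=1\mid M]=M$. Let $T$ be standard exponential and $\xi$ uniform on $[0,\sigma]$, independent of each other and of $(I,M)$. Set

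$$\tau=T+\xi,\qquad\theta=(I,\tau),\qquad F=(M,T),$$

$$\Pi=\begin{cases}-2r&\text{if }I=0,\\ \bar\Pi+2r&\text{if }I=1\text{ and }\tau\le\sigma,\\ \bar\Pi+\sigma&\text{if }I=1\text{ and }\tau>\sigma.\end{cases}$$

The density condition holds because $I$ is discrete and $(\tau,T)$ has a Lebesgue density. Since $\Pr[\tau\le\sigma]\le\sigma$, we have $\mathrm E[(\Pi-\bar\Pi)_+]\le(1+2r)\sigma$. It suffices to show that every equilibrium has crime rate $\Gamma$.

Because $|D|\le r$, an equilibrium has the form $\alpha=I\,g(\tau)$, where we may take $g=1$ on $(-\infty,\sigma]$. Define

$$x(v)=\frac1\sigma\int_v^{v+\sigma}g(\tau)\,d\tau.$$

Then $m_\alpha=Mx(T)$. The function $x$ is $1/\sigma$-Lipschitz and equals $1$ for $v\le0$. For every strategy of this form,

$$W(\alpha)=\mathrm E[w(x(T))]+\text{constant},\qquad w(t)=\mathrm E[V(tM)]+\sigma\Gamma t,$$

where the constant is $(2r-\sigma)\Gamma\Pr[\tau\le\sigma]$. Since $M$ is feasible and $\sigma\Gamma>0$, the unique maximizer of $w$ on $[0,1]$ is $1$.

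For $\delta>0$, consider the shifted strategy $\alpha_\delta=I\,g(\tau-\delta)$. It has the same form, with $x(v)$ replaced by $x(v-\delta)$. As $T$ is exponential,

$$\mathrm E[w(x(T-\delta))]=(1-e^{-\delta})\,w(1)+e^{-\delta}\,\mathrm E[w(x(T))].$$

Also $|m_{\alpha_\delta}-m_\alpha|\le\delta/\sigma$. Hence (2) and (3) give

$$(1-e^{-\delta})\big(w(1)-\mathrm E[w(x(T))]\big)=W(\alpha_\delta)-W(\alpha)\le\frac\delta\sigma\,\omega\Big(\frac\delta\sigma\Big).$$

Divide by $\delta$ and let $\delta\downarrow0$ to obtain $\mathrm E[w(x(T))]\ge w(1)$. Thus $x(T)=1$ almost surely, and the crime rate is $\mathrm E[M]=\Gamma$.

Finally, $\Gamma=1$ if and only if $M=1$ is feasible. This means $\bar\Pi(1-t)\ge\Psi(1)-\Psi(t)$ for all $t$, that is, $\bar\Pi\ge\Pi^*$. □

The next proofs use log-odds coordinates. Write $\varphi(p)=h(\operatorname{logit}p)$ and $D(m)=d(\operatorname{logit}m)$, and let $S_i=\log s(Z_i)$. The law of $S_1$ has the increasing density $e^y$ with respect to that of $S_0$, so it stochastically dominates it. Since $D$ depends only on the two marginal laws, we may couple them so that

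$$-B\le S_0\le S_1\le B,\qquad\mathrm E[S_1-S_0]=J,\qquad d(x)=\mathrm E[h(x+S_1)-h(x+S_0)].\tag{4}$$

For any schedule and any finite $x_1<x_2$, the bounds $0\le h\le r$ give

$$\int_{x_1}^{x_2}d(x)\,dx=\mathrm E\Big[\int_{x_2+S_0}^{x_2+S_1}h(y)\,dy-\int_{x_1+S_0}^{x_1+S_1}h(y)\,dy\Big]\le rJ.\tag{5}$$

*Proof.* (Theorem 2). *(a)* Let $M$ have density $v^{-2}/(e^R-1)$ on $[e^{-R},1]$, and let $\Pr[I=1\mid M]=M$. Set $F=M$ and $\theta=I$. The gain is $\bar\Pi$ if $I=1$ and $-2r$ if $I=0$. Then

$$\Pr[I=1]=\mathrm E[M]=\frac R{e^R-1},$$

and conditional on $I=1$, the density of $M$ is $1/(Rv)$.

Agents with $I=0$ never offend. Suppose that agents with $I=1$ offend with probability $t$ in the training data, so that the profile crime rate is $tM$. Take any schedule. If $t=0$, offending raises their expected sanction by $D(0)=0$. If $t>0$, it raises it by

$$\frac1R\int_{te^{-R}}^{t}\frac{D(m)}m\,dm=\frac1R\int_{\operatorname{logit}(te^{-R})}^{\operatorname{logit}t}\frac{d(x)}{1+e^x}\,dx.$$

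On this range, the weight $1/(1+e^x)$ is integrable, decreasing, and at most $1-te^{-R}$. Write it as $\int_0^{1-te^{-R}}\mathbf 1[y<1/(1+e^x)]\,dy$ and exchange the integrals. For each $y>0$, the inner integral of $d$ is over a bounded interval, so (5) applies. The increase in the expected sanction is therefore at most

$$(1-te^{-R})\,\frac{rJ}R<\bar\Pi.$$

For every $t$ and every schedule, agents with $I=1$ thus strictly prefer to offend. The crime rate is $\Pr[I=1]$.

*(b)* Let $m_0=1/(1+e^L)\le1/2$. By (4) and Definition 4,

$$D\ge0\text{ on }[0,1],\qquad D\ge\kappa J\text{ on }[m_0,\tfrac12],\qquad D=2\kappa J\text{ on }[\tfrac12,\tfrac34].$$

It follows that $\Psi(m)\ge\kappa J(m-m_0)$ for $m\le3/4$. The same holds for $m>3/4$, because there

$$\Psi(m)\ge\kappa J(\tfrac12-m_0)+\tfrac14\cdot2\kappa J=\kappa J(1-m_0).$$

Since $\kappa J=\bar\Pi R/(R-1)$, we obtain

$$V(m)\le\frac{\bar\Pi}{R-1}\,(Rm_0-m)\quad\text{for all }m\in[0,1].\tag{6}$$

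If $\Pi\le\bar\Pi$, then $W(\alpha)\le\mathrm E[V(m_\alpha)]$. Using $m_0\le e^{-L}=Ke^{-R}$, every strategy satisfies

$$\mathrm E[\alpha]\le KRe^{-R}-\frac{R-1}{\bar\Pi}\,W(\alpha).\tag{7}$$

A maximizer has $W(\alpha)\ge W(0)=0$, and it is an equilibrium by Proposition 1.

*(c)* The lower bound follows from (a). If $R\ge\log K$, use the log-odds schedule. The constraint $t=0$ in (1) gives $\mathrm E[V(M)]\ge0$, so (6) and Theorem 1 yield $C(\varphi)\le KRe^{-R}\le KR/(e^R-1)$. If $R<\log K$, the upper bound is trivial, since $KR/(e^R-1)\ge Ke^{-R}>1$. □

*Proof.* (Proposition 2). Let $\alpha_0$ generate the archive and let $\beta_j$ be the strategy in period $j$. The law of $(X,A)$ is affine in the strategy. The pool after period $j$ is therefore generated by

$$\alpha_j=\frac{n\alpha_0+\beta_1+\dots+\beta_j}{n+j}=\alpha_{j-1}+\frac{\beta_j-\alpha_{j-1}}{n+j}.$$

Under the log-odds schedule, $d$ is $2\kappa$-Lipschitz and vanishes outside $[-L-2B,\,2B+\log3]$. Hence $D$ has a Lipschitz constant $\lambda$ depending only on $\kappa$, $L$, and $B$. Since $\beta_j$ is a best response, $\mathrm E[u_{\alpha_{j-1}}(\beta_j-\alpha_{j-1})]\ge0$. By (2),

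$$W(\alpha_j)\ge W(\alpha_{j-1})-\frac\lambda{(n+j)^2}.$$

Also $W(\alpha_0)\ge-rc_0$, because $\Pi\alpha_0\ge0$ and $\Psi(m)\le rm$. Thus $W(\alpha_j)\ge-rc_0-\lambda/n$ for all $j$. Now apply (7), and note that $\mathrm E[\alpha_j]$ differs from the time-averaged crime rate by at most $n/(n+j)$. The last claim follows from the proof of Theorem 2(a), which covers every $t$ and every schedule. □

*Proof.* (Proposition 3). Let $D_f$ be the deterrence curve computed from the evidence laws in profile $f$, and let $\Psi_f$ be its integral. By conditional independence, $u_\alpha=\Pi-\mathrm E[D_F(m_\alpha)\mid\theta]$. Set $W(\alpha)=\mathrm E[\Pi\alpha-\Psi_F(m_\alpha)]$. All the curves $D_f$ have the Lipschitz constant $\lambda$ above, so the proof of Proposition 1, including (2), applies unchanged. Each profile has divergence at least $J$, so $\Psi_f(m)\ge\kappa J(m-m_0)$ for every $f$. This gives (7), and both upper bounds follow as before. □

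*Proof.* (Proposition 4). Let $Y=\mathrm E[A\mid X]$, and identify the space of files with a Borel subset of $\mathbb R$. The uniform component is independent of $Y$, so the conditional law of $X$ given $Y$ has no atoms. Let $U$ be its conditional distribution function evaluated at $X$. Then $X\mapsto(Y,U)$ is invertible outside a null set, and $U$ is uniform given $Y$. Since $X$ and $A$ are independent given $Y$, the variable $U$ is independent of $(Y,A)$.

For each $c\in[0,1]$, the recoding $(Y,U)\mapsto(Y,\,U+c\bmod1)$ therefore preserves the law of the data. The method returns the same rule $\pi$ after this recoding. As it is label-free, $\pi(Y,\,U+c\bmod1)=\pi(Y,U)$ almost surely. Integrating over $c$ gives $\pi(Y,U)=\int_0^1\pi(Y,v)\,dv$ almost surely. By Assumption 1, the laws of $(F,Z_0)$ and $(F,Z_1)$ are equivalent to that of $X$, so the exceptional null set does not affect incentives. □

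*Proof.* (Proposition 5). For a threshold rule, define $k_\pm$ by $\operatorname{logit}k_\pm=\operatorname{logit}k\pm B$. Then $k_-\ge e^{-2B}k_+$. The curve $D$ is nonnegative and vanishes outside $[k_-,k_+]$. By (5),

$$\Pi^*\le\int_0^1\frac{D(m)}{1-m}\,dm=\int_{\mathbb R}\frac{e^x}{1+e^x}\,d(x)\,dx\le k_+\,rJ.$$

If $k_+\le1/R$, then $\Pi^*\le\bar\Pi$ and $C(\varphi)=1$. Otherwise $k_->e^{-2B}/R$. Since $V$ is increasing on $[0,k_-]$, the constant $M=k_-$ is feasible in (1), so $C(\varphi)\ge k_-$.

For a proportional rule, $h'(y)\le re^Bm$ whenever $y\le\operatorname{logit}m+B$. By (4), $D(m)\le re^BJm$. Thus $V$ is nondecreasing up to $\min\{1,e^{-B}/R\}$, and this constant is feasible in (1). □

*Proof.* (Theorem 3). Fix an equilibrium $\alpha$. All $O(\sigma)$ terms below are uniform on $[0,1]$, with constants depending only on $Q$ and $D$. Let $\Psi^*(b)=\max_{x\in[0,1]}\{bx-\Psi(x)\}$. This function is convex, has derivative $a(b)$ almost everywhere, and satisfies $\Psi^*(Q(0))=0$.

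*Step 1: An approximate conservation law.* Agents with $\theta\le0$ comply. The crime rate in profile $v$ is therefore

$$m(v)=\int_0^v\alpha(\theta)\,\frac{e^{-(v-\theta)/\sigma}}\sigma\,d\theta.$$

So $m$ is Lipschitz, $m(0)=0$, and $\sigma m'=\alpha-m$ almost everywhere. On $[0,1]$, the density of $\theta$ is $q(\theta)=1-e^{-(1-\theta)/\sigma}$. Define

$$\rho(\theta)=q(\theta)\,u_\alpha(\theta)=\int_\theta^1\big(Q(\theta)-D(m(v))\big)\frac{e^{-(v-\theta)/\sigma}}\sigma\,dv.$$

This function is continuously differentiable, with $\rho(0)<0$, $\rho(1)=0$, and

$$\sigma\rho'=\rho-Q+D(m)+\sigma Q'q.$$

Regard all these functions as functions of one variable on $[0,1]$, and set

$$H=\rho_+-\rho m+Qm-\Psi(m).$$

Since $0\le m\le1$,

$$H\ge Qm-\Psi(m),\quad\text{with equality where }\rho=0.\tag{8}$$

Equilibrium implies $(\rho_+)'=\alpha\rho'$ almost everywhere, because $\rho'=0$ almost everywhere on $\{\rho=0\}$. Hence

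$$H'=(\alpha-m)\rho'+(Q-D(m)-\rho)\,m'+Q'm=Q'm+\sigma Q'q\,m'.$$

Let $N(\theta)=\int_0^\theta Q'm$ and $G(\theta)=\int_0^\theta Q'\alpha$. We have $H(0)=0$ and $G'=N'+\sigma Q'm'$. The functions $Q'$ and $Q'q$ have suprema and total variations bounded uniformly in $\sigma$. Integration by parts thus gives

$$H=N+O(\sigma),\qquad G=N+O(\sigma).\tag{9}$$

*Step 2: $G\ge\Psi^*(Q)-O(\sigma)$.* Fix $x\in[0,1]$, and let $\theta_0$ minimize the continuously differentiable function $N-xQ$ on $[0,1]$. We claim that the minimum is at least $-\Psi(x)-O(\sigma)$.

- If $\theta_0$ is interior, then $Q'(m-x)=0$ there, so $m(\theta_0)=x$. The claim follows from (8) and (9).
- If $\theta_0=0$, the minimum is $-xQ(0)\ge-\Psi(x)$, since $Q(0)<\min D$.
- Suppose $\theta_0=1$. Since $Q(1)>\max D$, all agents offend on an interval ending at $1$ that does not depend on $\sigma$. Thus $m(1)=1-O(\sigma)$. By (8) and (9), the minimum is at least $(1-x)Q(1)-\Psi(1)-O(\sigma)$, which is at least $-\Psi(x)-O(\sigma)$.

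Hence $N\ge xQ-\Psi(x)-O(\sigma)$ everywhere, uniformly in $x$. Maximize over $x$ and use (9).

*Step 3: $G\le\Psi^*(Q)+O(\sigma)$.* The function $G-\Psi^*(Q)$ is Lipschitz, with derivative $Q'\cdot(\alpha-a(Q))$ almost everywhere. It is nondecreasing on intervals where $\rho>0$ and nonincreasing on intervals where $\rho<0$. Since $\rho(1)=0$, its maximum is attained at $0$ or at a zero of $\rho$. At $0$ it vanishes. At a zero of $\rho$, (8) and (9) give

$$G=Qm-\Psi(m)+O(\sigma)\le\Psi^*(Q)+O(\sigma).$$

*Step 4: Conclusion.* Steps 2 and 3 show that $\int_0^\theta Q'\cdot(\alpha-a(Q))=O(\sigma)$ for all $\theta\in[0,1]$. Since $1/Q'$ is continuously differentiable, integration by parts gives $\int_{\theta_1}^{\theta_2}(\alpha-a(Q))=O(\sigma)$. The probability in the theorem is $\int_{\theta_1}^{\theta_2}\alpha q$, and $\int_0^1(1-q)\le\sigma$. □
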